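# A Short Proof of an Error Bound for Channel Capacity Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sutter, Sutter, Mohajerin Esfahani and Lygeros showed that the capacity of a discrete memoryless channel with $N$ inputs, $M$ outputs and transition probabilities at least $\gamma>0$, possibly under a cost constraint, can be enclosed in an interval of length $\varepsilon$ in $O(M\log(\gamma^{-1})\sqrt{\log N}/\varepsilon)$ iterations. We derive this guarantee, constants included, in a few lines, using a different iteration that has the same $O(MN)$ cost per step in the unconstrained case. The proof needs only the monotonicity of the logarithm and the non-negativity of relative entropy. It shows that $O(M/\varepsilon)$ iterations suffice, even when $\gamma=0$. We also prove the bound for the original smoothing iteration, without strong duality or any estimate on dual optimizers. The first argument extends to arbitrary input alphabets and countable output alphabets, provided that $\sum_y\sup_xW(y|x)<\infty$ and that one linear maximization over input distributions can be solved approximately in each step.

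## 1. Introduction

Let $W(y|x)$ be the law of a discrete memoryless channel (DMC) with inputs $\{1,\dots,N\}$ and outputs $\{1,\dots,M\}$, where $M,N\ge2$. By Shannon's theorem [1], its capacity is the largest mutual information $I(p)$ between input and output over input distributions $p$ in the simplex $\Delta_N$. An average cost constraint restricts the maximization to those $p$ with $s^\top p\le S$. To treat both cases at once, we fix a nonempty compact convex set $P\subseteq\Delta_N$ and study

$$C_P:=\max_{p\in P}I(p).\tag{1}$$

The aim is to compute a distribution $\hat p\in P$ together with an upper bound on $C_P$ that is provably close to $I(\hat p)$.

*Previous Work and Contributions.*— The classical method for $P=\Delta_N$ is due to Blahut [2] and Arimoto [3]. Its error after $n$ steps is at most $\log(N)/n$. He, Saunderson and Fawzi [4] analyze it as mirror descent and give a primal-dual extension for linear constraints.

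Sutter, Sutter, Mohajerin Esfahani and Lygeros [5] reduced the dependence on $N$ to $\sqrt{\log N}$, at the price of a factor depending on $M$ and on $\gamma:=\min_{x,y}W(y|x)$. They apply Nesterov's smoothing method [6] to the dual objective $F+G$ recalled in (3) below. Their main result [5, Theorem 2.9] states that, if $\gamma>0$, then $n$ iterations produce an input distribution $\hat p$ and a point $\hat\lambda$ in an explicit ball $Q$ with

$$0\le F(\hat\lambda)+G(\hat\lambda)-I(\hat p)\le\frac{4\sqrt{D_1D_2}}{n+1}+\frac{4D_1}{(n+1)^2},\tag{2}$$

where $D_1=\frac12(M\log\gamma^{-1})^2$ and $D_2=\log N$. The proof combines strong duality, Nesterov's theorems on smoothing and acceleration, and a bound on the dual optimizers. That bound in turn requires a penalized program, a second duality argument and a Taylor expansion. The same approach is taken in the quantum companion paper [7] and in the thesis [8]. We know of no simpler proof in the literature.

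The theorem gives a guarantee for the capacity problem, and it names an iteration that achieves the guarantee. We give a short proof of each assertion.

1. **The guarantee.** Theorem 2.2 bounds the gap of an elementary iteration by $4(M-1)\log(e)/(n+2)$ for every DMC. A slightly sharper form of this bound implies (2). The idea is to evaluate the dual at an *unnormalized* output vector that dominates every possible next output distribution. Monotonicity then does the work of smoothness. No smoothing, acceleration, projection or strong duality is needed.

2. **The original iteration.** Theorem 2.6 is [5, Theorem 2.9] with the same iterates, parameters and constants. Here we keep Nesterov's smoothing estimate and telescoping argument, and prove both in full. Strong duality and the whole analysis of dual optimizers are replaced by evaluating one inequality at one explicit point.

Our iteration is a variant of the Frank–Wolfe method [9]. Its step size, its use of the best upper bound so far, and the final scalar recursion are standard there; see [10]. Concave programming and linearization methods for capacity appear in [11, 12]. Krishnan, Lacoste-Julien and Sontag [13] handle unbounded entropy gradients in the Frank–Wolfe method by keeping the iterates away from the boundary. Half of our inequality (5) is the "be-the-leader" step of online learning [14], whose relation to Frank–Wolfe is developed in [15]. The constant $K$ below is Shtarkov's sum from universal coding [16]. What we have not found elsewhere is the domination step and the resulting rate.

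*Structure.*— Section 2 contains both results for DMCs. Section 3 carries the first over to infinite alphabets and applies it to the Poisson channel. Section 4 concludes. The appendix holds three short calculations, none of which is needed for Theorem 2.2 or Corollary 2.3.

*Notation.*— We write $\log$ for the binary and $\ln$ for the natural logarithm. Logarithms, powers and inequalities act on vectors entrywise. The channel matrix $\mathsf W$ has entries $\mathsf W_{ij}=W(j|i)$ and rows $\mathsf W_i$. Entropy is denoted by $H$, and $r_i:=H(\mathsf W_i)$. For a probability vector $a$ and any vector $u\ge0$, normalized or not, let $D(a\|u):=\sum_ja_j\log(a_j/u_j)\in(-\infty,\infty]$. Terms with weight zero are omitted from all sums. As in [5], "$n$ iterations" refers to the indices $k=0,\dots,n$.

## 2. Discrete Memoryless Channel

### A. Preliminaries

For $p\in\Delta_N$ and $u\in\mathbb R^M_{\ge0}$ put

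$$J(p,u):=\sum_{i=1}^Np_i\,D(\mathsf W_i\|u).$$

This function is affine in $p$ and non-increasing in $u$, and $I(p)=J(p,\mathsf W^\top p)$. For $\lambda\in\mathbb R^M$, the two parts of the dual objective (see [5, 17]) are

$$F(\lambda):=\log\sum_{j=1}^M2^{-\lambda_j},\qquad G(\lambda):=\max_{p\in P}p^\top(\mathsf W\lambda-r)=\max_{p\in P}J(p,2^{-\lambda}).\tag{3}$$

We need one classical fact about them.

**Lemma 2.1.** *For $p\in\Delta_N$ and nonzero $u\ge0$ we have $I(p)\le J(p,u)+\log\|u\|_1$, with equality if $u$ is a multiple of $\mathsf W^\top p$. In particular, $I(p)\le C_P\le F(\lambda)+G(\lambda)$ for all $p\in P$ and $\lambda\in\mathbb R^M$.*

*Proof.* The difference of the two sides is $D\big(\mathsf W^\top p\,\big\|\,u/\|u\|_1\big)\ge0$. For the last claim, take $u=2^{-\lambda}$ and maximize over $P$. ∎

### B. Capacity Approximation Scheme

Define the envelope of the channel and its total mass by

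$$w_j:=\max_i\mathsf W_{ij},\qquad K:=\sum_{j=1}^Mw_j.$$

Then $1\le K\le\min\{M,N\}$. We discard outputs that never occur, so that all $w_j$ are positive.

> **Algorithm A: Envelope scheme**
>
> Let $\tau_k:=\frac2{k+2}$ and take any $p_{-1}\in P$ (the choice is irrelevant, since $\tau_0=1$). For $k\ge0$:
>
> **Step 1:** $u_k=(1-\tau_k)\mathsf W^\top p_{k-1}+\tau_kw$ and $\lambda_k=-\log u_k$.
>
> **Step 2:** Choose $v_k\in P$ maximizing $v^\top(\mathsf W\lambda_k-r)=J(v,u_k)$.
>
> **Step 3:** $p_k=(1-\tau_k)p_{k-1}+\tau_kv_k$.

**Theorem 2.2.** *For any DMC and any $n\ge0$, let $\hat p:=p_n\in P$ and let $\hat\lambda$ minimize $F+G$ among $\lambda_0,\dots,\lambda_n$. Then*

$$0\le F(\hat\lambda)+G(\hat\lambda)-I(\hat p)\le\frac{4(K-1)\log e}{n+2}.\tag{4}$$

*Proof.* The left inequality is Lemma 2.1. Let $q_k:=\mathsf W^\top p_k$. Since $\mathsf W^\top v_k\le w$, we have $q_k\le u_k$. Applying Lemma 2.1 to the first term below and monotonicity to the second gives

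$$I(p_k)=(1-\tau_k)J(p_{k-1},q_k)+\tau_kJ(v_k,q_k)\ \ge\ (1-\tau_k)I(p_{k-1})+\tau_kJ(v_k,u_k).\tag{5}$$

Put $U:=\min_{k\le n}\{F(\lambda_k)+J(v_k,u_k)\}$, which equals $F(\hat\lambda)+G(\hat\lambda)$ by Step 2. With $c:=(K-1)\log e$ we have $F(\lambda_k)=\log(1+\tau_k(K-1))\le c\tau_k$, so $J(v_k,u_k)\ge U-c\tau_k$ for $k\le n$. By (5), the numbers $h_k:=U-I(p_k)$ satisfy $h_k\le(1-\tau_k)h_{k-1}+c\tau_k^2$. Hence

$$(k+1)(k+2)\,h_k\le k(k+1)\,h_{k-1}+4c.$$

Summing over $k=0,\dots,n$ yields $h_n\le4c/(n+2)$. ∎

To compare (4) with (2), assume $\gamma>0$ and set

$$b:=\log\gamma^{-1},\qquad R:=M\max\{b,\log e\},\qquad Q:=\{\lambda\in\mathbb R^M:\|\lambda\|_2\le R\}.$$

This is the ball used in [5]. Note that $b\ge1$, because $\gamma\le1/M$. From now on $D_2=\log N$, and $D_1$ may be any number with $D_1\ge\frac12(Mb)^2$. This covers the constant in (2) as well as the choice $D_1=\frac12R^2$.

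**Corollary 2.3.** *If $\gamma>0$, the output of Algorithm A satisfies $\hat\lambda\in Q$ and (2).*

*Proof.* The entries of $u_k$ lie in $[\gamma,1]$, so $\|\lambda_k\|_2\le\sqrt M\,b\le R$. Let $t:=1-M\gamma\in[0,1)$. Every entry of $\mathsf W$ is at most $\gamma+t$, so $K-1\le Mt$. Moreover,

$$\ln\gamma^{-1}=\ln M-\ln(1-t)\ge\ln2+t\ge\sqrt2\,t.$$

Thus $(K-1)\log e\le Mb/\sqrt2\le\sqrt{D_1D_2}$, and the bound in (4) is at most the first term of the bound in (2). ∎

**Remark 2.4 (Cost constraints).** A feasible cost constraint is handled directly by $P=\{p\in\Delta_N:s^\top p\le S\}$. In [5] this set is replaced by $\Delta_N$ if some unconstrained maximizer of $I$ is feasible, and by the slice $\{p\in\Delta_N:s^\top p=S\}$ otherwise. Our theorems apply to these sets too, and the replacement does not change $C_P$. In the first case this is clear. In the second, the segment from any feasible $p$ to an unconstrained maximizer crosses the slice, and by concavity the mutual information at the crossing is at least $I(p)$.

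**Remark 2.5 (Computational complexity).** We count arithmetic operations and evaluations of logarithms. For $P=\Delta_N$, Step 2 selects a largest entry of $\mathsf W\lambda_k-r$, so an iteration costs $O(MN)$. A gap of $\varepsilon\le1$ therefore costs $O(KMN/\varepsilon)$, which is $O(M^2N/\varepsilon)$ with an absolute constant. The corresponding count in [5] is $O(M^2N\sqrt{\log N}/\varepsilon)$, with a constant depending on $\gamma$.

With one cost constraint, $v_k$ is read off the upper convex hull of the planar points $(s_i,(\mathsf W\lambda_k-r)_i)$. After the costs have been sorted once, this takes $O(N)$ operations [18], so an iteration again costs $O(MN)$. The gap in (4) is computable during the run and serves as an a posteriori stopping criterion.

### C. The Smoothing Scheme

We now turn to the iteration of [5], assuming $\gamma>0$. For $\nu>0$ let

$$G_\nu(\lambda):=\max_{p\in P}\{p^\top(\mathsf W\lambda-r)+\nu H(p)\}-\nu\log N,$$

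with unique maximizer $p_\nu(\lambda)$. Since $H\ge0$, we have $G\le G_\nu+\nu D_2$. Put

$$f:=F+G_\nu,\qquad L:=1+1/\nu,\qquad q(\lambda):=2^{-\lambda}/\|2^{-\lambda}\|_1,$$

and let $\pi_Q$ be the Euclidean projection onto $Q$.

> **Algorithm B: Smoothing scheme** ([5, Algorithm 1], after [6])
>
> Take any $x_0\in Q$. For $k\ge0$:
>
> **Step 1:** $v_k=p_\nu(x_k)$ and $g_k=\mathsf W^\top v_k-q(x_k)$.
>
> **Step 2:** $y_k=\pi_Q(x_k-g_k/L)$.
>
> **Step 3:** $z_k=\pi_Q\big(-\frac1L\sum_{i=0}^k\frac{i+1}2g_i\big)$.
>
> **Step 4:** $x_{k+1}=\frac2{k+3}z_k+\frac{k+1}{k+3}y_k$.

The affine function $\ell_k(\lambda):=f(x_k)+g_k^\top(\lambda-x_k)$ satisfies, for all $\lambda\in\mathbb R^M$,

$$\ell_k(\lambda)\le f(\lambda)\le\ell_k(\lambda)+\tfrac L2\|\lambda-x_k\|_2^2,\tag{6}$$

$$\ell_k(\lambda)\le F(\lambda)+v_k^\top(\mathsf W\lambda-r).\tag{7}$$

These standard estimates are proved in Appendix A.1. In particular, (6) shows that $g_k=\nabla f(x_k)$.

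**Theorem 2.6** ([5, Theorem 2.9])**.** *Let $\gamma>0$ and $n\ge0$, and run Algorithm B with $\nu=\frac2{n+1}\sqrt{D_1/D_2}$. Then*

$$\hat\lambda:=y_n\in Q\qquad\text{and}\qquad\hat p:=\sum_{k=0}^n\frac{2(k+1)}{(n+1)(n+2)}\,p_\nu(x_k)\in P$$

*satisfy (2). The gap is at most $\varepsilon$ whenever $n+1\ge4\sqrt{D_1D_2}/\varepsilon+2\sqrt{D_1/\varepsilon}$.*

*Proof.* The left inequality in (2) is Lemma 2.1. Let $a_k:=\frac{k+1}2$ and $A_k:=\sum_{i\le k}a_i=\frac{(k+1)(k+2)}4$. With $\tau_k=\frac2{k+2}$ as before, $a_k=\tau_kA_k$ and $A_k\tau_k^2\le1$. Define

$$\psi_k(\lambda):=\tfrac L2\|\lambda\|_2^2+\sum_{i=0}^ka_i\ell_i(\lambda).$$

The point $z_k$ minimizes $\psi_k$ over $Q$, so $\psi_k(\lambda)\ge\psi_k(z_k)+\frac L2\|\lambda-z_k\|_2^2$ on $Q$. The point $y_k$ minimizes the right side of (6) over $Q$.

For $k\ge1$, we follow [6] and compare $y_k$ with $\xi:=(1-\tau_k)y_{k-1}+\tau_kz_k\in Q$. Since $\xi-x_k=\tau_k(z_k-z_{k-1})$,

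$$\begin{aligned}A_kf(y_k)&\le A_{k-1}\ell_k(y_{k-1})+a_k\ell_k(z_k)+\tfrac L2\|z_k-z_{k-1}\|_2^2\\&\le A_{k-1}f(y_{k-1})+\psi_k(z_k)-\psi_{k-1}(z_{k-1}).\end{aligned}$$

Summing, and writing $E:=\frac12f(y_0)-\psi_0(z_0)$, we obtain

$$A_nf(y_n)\le\psi_n(\lambda)+E\qquad\text{for all }\lambda\in Q.\tag{8}$$

For the usual start $x_0=0$, comparing $y_0$ with $z_0$ gives $E\le0$. For every $x_0\in Q$ we have $E\le\frac78D_1$ (Appendix A.2).

Now evaluate (8) at the point determined by the algorithm's own output,

$$\lambda^\star:=-\log(\mathsf W^\top\hat p)-\tfrac b2\mathbf 1.$$

Its entries lie in $[-\frac b2,\frac b2]$, so $\lambda^\star\in Q$ and $\|\lambda^\star\|_2^2\le Mb^2/4\le D_1/4$. By (7) and the equality case of Lemma 2.1,

$$\frac1{A_n}\sum_{k=0}^na_k\ell_k(\lambda^\star)\le F(\lambda^\star)+\hat p^\top(\mathsf W\lambda^\star-r)=I(\hat p).$$

Hence $A_n\big(f(y_n)-I(\hat p)\big)\le\frac18LD_1+\frac78D_1\le LD_1$, and so

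$$F(y_n)+G(y_n)-I(\hat p)\le\nu D_2+\frac{4(1+1/\nu)D_1}{(n+1)^2}.$$

Substituting $\nu$ gives (2).

Finally, let $\alpha:=4\sqrt{D_1D_2}/\varepsilon$ and $\beta:=2\sqrt{D_1/\varepsilon}$. If $n+1\ge\alpha+\beta$, the bound in (2) is at most $\varepsilon\big(\frac\alpha{\alpha+\beta}+\frac{\beta^2}{(\alpha+\beta)^2}\big)\le\varepsilon$. ∎

## 3. Channels with Continuous Input and Countable Output Alphabets

The proof of Theorem 2.2 depends on the alphabets only through $K$. Let the input alphabet $\mathcal X$ now be any measurable space, let the output alphabet be countable, and let each $W(j|\cdot)$ be measurable. Let $P$ be any nonempty convex set of probability measures on $\mathcal X$, and put $C_P:=\sup_{p\in P}I(p)$. This includes peak-power and average-power constraints.

**Assumption 3.1.** The envelope $w_j:=\sup_{x\in\mathcal X}W(j|x)$ has finite mass $K:=\sum_jw_j$.

The tail condition in [5, Assumption 3.2] asks that $\sum_jw_j^\kappa<\infty$ for some $\kappa\in(0,1)$. It implies Assumption 3.1, because $w_j\le1$.

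As before, we discard outputs with $w_j=0$. We write $\mathsf W^\top p$ for the output distribution induced by $p$. For nonzero summable $u\ge0$, set

$$J(p,u):=\int D\big(W(\cdot|x)\,\big\|\,u\big)\,p(\mathrm dx).$$

This is well defined, since the integrand is at least $-\log\|u\|_1$. When $2^{-\lambda}$ is summable, let $F(\lambda):=\log\|2^{-\lambda}\|_1$ and $G(\lambda):=\sup_{p\in P}J(p,2^{-\lambda})$.

In Algorithm A we have $u_k\ge\tau_kw$, so $G(\lambda_k)\le\log\tau_k^{-1}<\infty$. The supremum need not be attained. We therefore fix $\delta>0$ and require in Step 2 only that $v_k\in P$ satisfy $J(v_k,u_k)\ge G(\lambda_k)-\delta$.

**Theorem 3.2.** *Under Assumption 3.1, run Algorithm A with tolerance $\delta$ in Step 2, and let $U:=\min_{k\le n}\{F(\lambda_k)+J(v_k,u_k)\}$. Then*

$$I(p_n)\le C_P\le U+\delta\le I(p_n)+\frac{4(K-1)\log e}{n+2}+\delta.$$

*Proof.* Let $q=\mathsf W^\top p$ and $\bar u=u/\|u\|_1$. In the decomposition

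$$\log\frac{W(j|x)}{\bar u_j}=\log\frac{W(j|x)}{q_j}+\log\frac{q_j}{\bar u_j},$$

both terms on the right have integrable negative part under the joint law of input and output. Integrating shows that Lemma 2.1 remains valid.

Taking $u=w$ in that lemma gives $I(p)\le\log K<\infty$ for all $p$. Taking $u=u_k$ gives $C_P\le F(\lambda_k)+G(\lambda_k)$ for every $k$, and hence $C_P\le U+\delta$. The derivation of $U-I(p_n)\le4c/(n+2)$ in the proof of Theorem 2.2 did not use the optimality of $v_k$, so it applies unchanged. ∎

For comparison, [5, Theorem 3.16] uses $O(\varepsilon^{-1}\sqrt{\log\varepsilon^{-1}})$ iterations for a fixed truncation of the output alphabet, under Lipschitz and positivity assumptions. Theorem 3.2 with $\delta=\varepsilon/2$ uses $O(K/\varepsilon)$ iterations for the channel itself. This compares iteration counts only. A step in [5] integrates over the input alphabet, whereas our Step 2 is a global maximization whose objective may involve infinite sums.

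### Discrete-Time Poisson Channel

Here $\mathcal X=[0,A]$, and $W(\cdot|x)$ is the Poisson distribution with mean $x+\eta$, where $\eta\ge0$ is the dark current.

**Proposition 3.3.** *For this channel, $K-1\le\sqrt{A+\eta}-\sqrt\eta$.*

*Proof.* See Appendix A.3. ∎

**Example 3.4.** The largest Poisson instance in [5] has $\eta=1$ and $A=10^{1.4}$, that is, 14 dB. Proposition 3.3 gives $K-1\le4.12$. Theorem 3.2 then encloses the capacity in an interval of length at most $24/(n+2)+\delta$, with or without an average-power constraint.

## 4. Conclusion and Future Work

The guarantee (2) follows from one observation about Algorithm A: whichever input distribution is selected next, the new output distribution lies below $u_k$. The price of this domination is the excess mass $\tau_k(K-1)$, which gives a gap of order $K/n$. For the smoothing iteration, it suffices to test Nesterov's inequality at the dual point induced by the algorithm's own output distribution.

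The bound (4) improves on the Blahut–Arimoto bound $\log(N)/n$ only when $K-1$ is small compared with $\log N$, and we make no claim about running times in practice. It would be interesting to know whether an iteration of the same cost can achieve a gap of order $\log(M)/n$ independently of $N$.

## Appendix A: Proofs

### A.1. Proof of (6) and (7)

For $q\in\Delta_M$ we have $F(\lambda)-H(q)+q^\top\lambda=D(q\|q(\lambda))$. Thus $F(\lambda)=\max_{q\in\Delta_M}\{H(q)-q^\top\lambda\}$, with maximizer $q(\lambda)$. Consequently

$$\ell_k(\lambda)=\big[H(q(x_k))-q(x_k)^\top\lambda\big]+\big[v_k^\top(\mathsf W\lambda-r)+\nu H(v_k)-\nu\log N\big].$$

The first bracket is at most $F(\lambda)$. The second is at most $G_\nu(\lambda)$, and also at most $v_k^\top(\mathsf W\lambda-r)$. This proves (7) and the left half of (6).

For the right half, which is Nesterov's smoothing estimate [6], let $\Phi(\theta):=\max_{p\in P}\{p^\top\theta+\nu H(p)\}$, with maximizer $p$. Take $p'=p+d\in P$. For $0<t<1$, the Cauchy–Schwarz inequality gives

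$$-\frac{\mathrm d^2}{\mathrm dt^2}H(p+td)=\log(e)\sum_{i:\,d_i\ne0}\frac{d_i^2}{p_i+td_i}\ge\|d\|_1^2.$$

The objective is largest at $t=0$, so $p'^\top\theta+\nu H(p')\le\Phi(\theta)-\frac\nu2\|d\|_1^2$. Add $p'^\top h\le p^\top h+\|d\|_1\|h\|_\infty$ and maximize over $p'$ to get

$$\Phi(\theta+h)\le\Phi(\theta)+p^\top h+\frac{\|h\|_\infty^2}{2\nu}.$$

Apply this to $G_\nu$ with $h=\mathsf W(\lambda-x_k)$. Apply it to $F$ with $\Delta_M$ in place of $P$, with $\nu=1$ and $h=x_k-\lambda$. In both cases $\|h\|_\infty\le\|\lambda-x_k\|_2$, and the two bounds add up to the right half of (6). ∎

### A.2. The starting point in Theorem 2.6

Comparing $y_0$ with $x_0$ gives $f(y_0)\le\ell_0(x_0)$. Since $L\ge1$,

$$2E\le g_0^\top(x_0-z_0)-L\|z_0\|_2^2\le R\|g_0\|_2+\tfrac14\|g_0\|_2^2.$$

The vector $g_0$ is the difference of two probability vectors, the first of which has all entries at least $\gamma$. Its positive and negative parts therefore each have mass at most $1-\sum_j\min\{\gamma,q(x_0)_j\}\le1-\gamma$. Hence $\|g_0\|_2\le\sqrt2(1-\gamma)$. Also $(1-\gamma)R\le Mb$, because $(1-\gamma)\log e\le b$. As $Mb\ge2$, we conclude that

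$$2E\le\sqrt2\,Mb+\tfrac12\le\tfrac78(Mb)^2\le\tfrac74D_1.\qquad∎$$

### A.3. Proof of Proposition 3.3

Let $\mu=x+\eta>0$ and let $Y$ be Poisson with mean $\mu$. Then $\partial_xW(j|x)=W(j|x)(j-\mu)/\mu$. Since $Y$ has variance $\mu$,

$$\sum_j\big(\partial_xW(j|x)\big)^+=\frac{\mathbb E|Y-\mu|}{2\mu}\le\frac1{2\sqrt\mu}.$$

Summing the inequality $w_j\le W(j|0)+\int_0^A(\partial_xW(j|x))^+\,\mathrm dx$ over $j$ gives $K\le1+\sqrt{A+\eta}-\sqrt\eta$. ∎

## References

[1] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.* **27**, 379–423 (1948).

[2] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inf. Theory* **18**, 460–473 (1972).

[3] S. Arimoto, "An algorithm for computing the capacity of arbitrary discrete memoryless channels," *IEEE Trans. Inf. Theory* **18**, 14–20 (1972).

[4] K. He, J. Saunderson and H. Fawzi, "A Bregman proximal perspective on classical and quantum Blahut-Arimoto algorithms," arXiv:2306.04492.

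[5] T. Sutter, D. Sutter, P. Mohajerin Esfahani and J. Lygeros, "Efficient approximation of channel capacities," arXiv:1407.7629.

[6] Yu. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.* **103**, 127–152 (2005).

[7] D. Sutter, T. Sutter, P. Mohajerin Esfahani and R. Renner, "Efficient approximation of quantum channel capacities," arXiv:1407.8202.

[8] T. Sutter, "Convex programming in optimal control and information theory," arXiv:1712.04677.

[9] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.* **3**, 95–110 (1956).

[10] R. M. Freund and P. Grigas, "New analysis and results for the Frank-Wolfe method," arXiv:1307.0873.

[11] B. Meister and W. Oettli, "On the capacity of a discrete, constant channel," *Inform. Control* **11**, 341–351 (1967).

[12] J. Huang and S. P. Meyn, "Characterization and computation of optimal distributions for channel coding," *IEEE Trans. Inf. Theory* **51**, 2336–2351 (2005).

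[13] R. G. Krishnan, S. Lacoste-Julien and D. Sontag, "Barrier Frank-Wolfe for marginal inference," arXiv:1511.02124.

[14] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.* **71**, 291–307 (2005).

[15] J.-K. Wang, J. Abernethy and K. Y. Levy, "No-regret dynamics in the Fenchel game: a unified framework for algorithmic convex optimization," arXiv:2111.11309.

[16] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.* **23**, 175–186 (1987).

[17] M. Chiang and S. Boyd, "Geometric programming duals of channel capacity and rate distortion," *IEEE Trans. Inf. Theory* **50**, 245–258 (2004).

[18] A. M. Andrew, "Another efficient algorithm for convex hulls in two dimensions," *Inform. Process. Lett.* **9**, 216–219 (1979).
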